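# Tight Bounds on the Samples Saved by Sample-averaged Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-averaged Q-learning (SA-QL) replaces the single observation in each Q-learning update by the mean of a batch. We determine how many samples this can save when single-sample Q-learning is allowed its best step sizes and its best averaging of iterates. We construct a Markov decision process with effective horizon $H$ on which estimating one optimal Q-value to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ samples with batches and $\Theta(\sqrt H\,\varepsilon^{-2})$ samples without them. We also find its sample complexity under every cap on the batch size. Conversely, every schedule with $T$ updates and non-increasing step sizes is matched by a single-sample schedule using $\widetilde O(\sqrt T)$ times as many samples. The match holds on all instances at once, up to a factor of two in risk and a second-order remainder, and the example shows that $\sqrt T$ is optimal up to logarithms. For growing batch schedules, the overhead is only polylogarithmic.

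## I. Introduction

Reinforcement learning algorithms often average several observations before changing their estimates. Batching makes each update less noisy, but it leaves fewer updates within a given sample budget. A smaller step size also reduces noise, and it does so without giving up any updates. It is therefore unclear whether batching has any statistical value of its own.

Panda, Liu and Xiang [1] study batching in tabular Q-learning. Their algorithm, SA-QL, uses step sizes $\eta t^{-\rho}$ and batch sizes $B_t=B\lceil t^\beta\rceil$. After $T$ updates and $N=\sum_tB_t$ samples, the asymptotic covariance in their functional central limit theorem is that of single-sample Q-learning multiplied by $M_T=NT^{-2}\sum_tB_t^{-1}$. Their experiments favor moderate batch growth. However, the Cauchy–Schwarz inequality gives $M_T\ge1$, so the theory exhibits no saving of samples.

This paper asks how far that conclusion can be improved when step sizes, batch sizes and averaging weights are all chosen freely. Our contributions are the following.

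1. We give a Markov decision process (MDP) on which batching saves a factor $\Theta(\sqrt H)$, where $H=1/(1-\gamma)$. The lower bound covers every sequence of step sizes in $(0,1]$ and every convex combination of iterates. We obtain matching bounds for every cap on the batch size. Over a range of caps, the required number of samples is inversely proportional to the cap.
2. We prove an instance-by-instance converse. Up to logarithms, a factor of two in risk and a second-order remainder, a schedule with $T$ updates and non-increasing step sizes saves at most a factor $\sqrt T$. The example attains this factor. In the same sense, a schedule with non-decreasing $B_t/\eta_t$ saves nothing. This class contains the schedules of [1].

Section II reviews earlier work, and Section III defines the model. Section IV states the results and sketches their proofs. Section V discusses their scope. Complete proofs are in the appendix.

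## II. Related Works

Batched updates go back to the phased Q-learning of Kearns and Singh [2], which is SA-QL with unit step sizes. The analysis of [1] was continued for constant batches in [3]. Weissmann et al. [4] optimize error bounds over the related choice of how long a target is kept frozen. For a fixed MDP with a unique optimal policy, Li et al. [5] show that single-sample Q-learning with Polyak–Ruppert averaging is already asymptotically efficient. Any advantage of batching must therefore lie outside that regime.

Results on mini-batches usually show that batching costs little. Dekel et al. [6] prove this for smooth convex stochastic optimization. Kobeissi and Berthier [7] obtain bounds for TD(0) in which batches of size up to order $H$ give essentially the same error per sample. Li et al. [8] find the variance factor $(1-\beta^2)^{-1}$ for polynomially growing rounds of local SGD. Liu, Chen and Shang [9] obtain efficiency with growing batches by weighting the iterates.

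The closest lower bounds rest on maximization bias [10]. Li et al. [11] use it to show that Q-learning with constant or rescaled linear step sizes needs $\widetilde\Omega(H^4/\varepsilon^2)$ samples in the worst case. Salgia and Chi [12] use it to bound communication in federated Q-learning, with the same step sizes and a constant batch size. Zhang and Xie [13] show that tied actions can produce a stationary bias of the order of the square root of the step size.

We use the same source of bias, but we compare two classes of algorithms, each optimized over all of its schedules. We know of no earlier separation in samples between mini-batch and single-sample tabular Q-learning, and of no instance-wise simulation of one by the other. Two devices in the proofs are borrowed. The connection between averaged fixed-point iterations and sums of Bernoulli variables is used by Cominetti, Soto and Vaisman [14]. Subtracting an autoregressive noise process, as in Lemma A.2, is standard in the analysis of Q-learning [15].

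## III. Problem Setup

Consider a finite MDP with $D$ state-action pairs, discount factor $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Action sets may depend on the state. We use the synchronous model, which is the setting of the analysis in [1]. A *sample* $\omega$ contains one reward $R(s,a)$ and one next state $S'(s,a)$ for every pair, and defines

$$\mathcal T_\omega(Q)(s,a)=R(s,a)+\gamma\max_{a'}Q(S'(s,a),a').$$

The Bellman operator is $\mathcal T=\mathbb E\,\mathcal T_\omega$, and $Q^*$ is its fixed point.

**Assumption A1.** Samples are independent and identically distributed, and all rewards lie in $[0,1]$.

A *schedule* $\sigma=(\eta_t,B_t,\alpha_t)_{t=1}^T$ consists of deterministic step sizes $\eta_t\in(0,1]$, positive integers $B_t$, and weights $\alpha_t\ge0$ that sum to one. Starting from $Q_0\in[0,H]^D$ and using fresh samples, SA-QL computes

$$Q_t=(1-\eta_t)Q_{t-1}+\frac{\eta_t}{B_t}\sum_{i=1}^{B_t}\mathcal T_{\omega_{t,i}}(Q_{t-1}),\qquad \bar Q=\sum_{t=1}^T\alpha_tQ_t .$$

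All iterates remain in $[0,H]^D$. The last iterate, the Polyak–Ruppert average and tail averages are special cases of $\bar Q$. The cost of the schedule is $N(\sigma)=\sum_tB_t$.

We call a schedule *single-sample* if $B_t\equiv1$, and *growing* if $B_t/\eta_t$ is non-decreasing. The schedules of [1] with $\eta\le1$ are growing.

Like the confidence intervals of [1], our criterion concerns one pair $x$ at a time:

$$\mathcal R(\sigma;x)=\sup_{Q_0\in[0,H]^D}\mathbb E\,\big|\bar Q(x)-Q^*(x)\big| .$$

The supremum prevents a schedule from profiting from a fortunate initial value. Remark 1 treats the initialization $Q_0=0$. Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equality up to such constants.

## IV. Main Results

### A. An MDP on Which Batching Saves Samples

Let $H\ge2$ be an integer and $\gamma=1-1/H$. The MDP $\mathcal M_H$ is a corridor that ends in a choice.

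- Each state $j\in\{0,\dots,H-1\}$ has one action. It leads to $j+1$ and pays $0$ or $1/H$ with equal probability.
- State $H$ has two actions. Each leads to $H+1$ and pays $0$ or $1$ with equal probability.
- State $H+1$ has one action, is absorbing, and pays nothing.

All rewards are independent. Let $x_0$ be the pair at state $0$. Let $N^*(B,\varepsilon)$ be the least cost of a schedule with $\max_tB_t\le B$ and $\mathcal R(\sigma;x_0)\le\varepsilon$.

**Theorem 1.** *For all integers $H\ge2$ and $B\ge1$, and all $0<\varepsilon\le1/(64H)$,*

$$N^*(B,\varepsilon)\asymp\frac1{\varepsilon^2}\min\Big\{\sqrt H,\ 1+\frac1{HB\varepsilon^2}\Big\}.\tag{4.1}$$

*The least cost of a growing schedule with $\mathcal R(\sigma;x_0)\le\varepsilon$, with no cap on the batch size, is $\asymp H/\varepsilon^2$.*

The resulting regimes are as follows. No logarithmic factors are hidden.

| Schedules allowed | Optimal number of samples |
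|---|---|
| Growing | $H/\varepsilon^{2}$ |
| $B\le H^{-3/2}\varepsilon^{-2}$, including single-sample | $\sqrt H/\varepsilon^{2}$ |
| $H^{-3/2}\varepsilon^{-2}\le B\le H^{-1}\varepsilon^{-2}$ | $1/(HB\varepsilon^{4})$ |
| $B\ge H^{-1}\varepsilon^{-2}$ | $1/\varepsilon^{2}$ |

The last line equals the cost of estimating a single Bernoulli mean.

**Remark 1.** An exact tie is not needed. Multiplying the reward of one action at state $H$ by $1-\varepsilon/2$ makes the optimal policy unique and changes every risk at $x_0$ by at most $\varepsilon/2$. The lower bounds also hold for the fixed initialization $Q_0=0$, provided the schedule must be accurate for each of the three pairs of success probabilities $(\frac12,\frac12)$, $(\frac12,0)$ and $(0,0)$ at state $H$.

#### 1) Proof Sketch

Read the algorithm backward in time, and mark update $t$ independently with probability $\eta_t$. The output at $x_0$ is an average over these marks. The first $H$ marks collect the corridor rewards, and the next collects the rewards at state $H$. The maximum at state $H$ is taken before the average over arrival times, so that average does not reduce its bias. Hence the last mark must usually fall where $B_t/\eta_t\gtrsim\varepsilon^{-2}$.

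With unit step sizes, the arrival time is deterministic, and one large batch at that time suffices. Unit steps are accurate along the corridor only if the batches there are moderately large. A single-sample schedule must either repeat the whole passage many times or use small steps. Small steps spread the arrival time over a window in which the step sizes sum to order $\sqrt H$, and high precision must be paid for throughout that window. Lemma A.1 quantifies this alternative for arbitrary step sizes and weights.

### B. Simulating Batches with Single Samples

We next show that the saving in Theorem 1 is essentially the largest possible for non-increasing step sizes. For a schedule of cost $N$, define

$$\tau=\sum_{t=1}^T\eta_t,\qquad \ell=\Big\lceil3\log\frac{2N}{\min_t\eta_t}\Big\rceil,\qquad \Gamma=\max_t\frac1{\eta_t}\Big(\sum_{u\ge t}\eta_u^2\Big)^{1/2}.$$

If the step sizes are non-increasing, then $\Gamma\le\sqrt T$.

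**Theorem 2.** *For every schedule $\sigma$ and discount factor $\gamma$, there is a single-sample schedule $\sigma'$, depending only on $\sigma$ and $\gamma$, with the following properties.*

*(i) For every MDP with discount factor $\gamma$ satisfying Assumption A1, and every pair $x$,*

$$\mathcal R(\sigma';x)\le2\,\mathcal R(\sigma;x)+\frac{CH^3(\tau+H)\log(2D)}{N}.\tag{4.2}$$

*(ii) Its cost satisfies $N(\sigma')\le C\ell^4\,\Gamma N$. If $\sigma$ is growing, then $N(\sigma')\le C\ell^4N$.*

No action gap or uniqueness of the optimal policy is assumed. For the schedules of [1], we have $\tau=O(T^{1-\rho})$ with $\rho>1/2$, so the remainder in (4.2) is $o(N^{-1/2})$.

For phased Q-learning, which has unit steps and returns the last iterate, $\Gamma$ can be replaced by $\sqrt{H\ell}$. Indeed, merging all updates before the last $\lceil H\ell\rceil$ into one batch preserves $N$ and changes the risk by at most $He^{-\ell}$.

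**Corollary 1.** *For arbitrarily large $T$, there is a schedule with $T$ unit-step updates and cost $N$ such that every single-sample schedule satisfying (4.2) costs at least $c\sqrt{T/\log T}\,N$. For these schedules, $\ell=O(\log T)$.*

#### 1) Proof Sketch

We first replace the noise by its value at $Q^*$, which accounts for the remainder in (4.2). A step of size $\delta$ is the average of a step of size $\eta$, taken with probability $\delta/\eta$, and no step at all. Since the Bellman operator is convex and monotone, a single-sample run is bounded above by an average of coarse runs aligned with it by a random clock.

The noise terms of a coarse run are overlapping weighted means of the samples. If the small steps are fine enough, these weights form a fractional matching between samples and batches. Rounding the matching gives disjoint batches, and hence an exact copy of the coarse recursion. The factor $\Gamma$ pays for the fluctuations of the clock.

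## V. Conclusion

Sample averaging can reduce the sample complexity of Q-learning by a polynomial factor that no choice of step sizes or iterate averaging recovers. For non-increasing step sizes, the largest such factor is $\widetilde\Theta(\sqrt T)$ in the sense of Theorem 2. Growing schedules can gain at most a polylogarithmic factor, and on our example they are polynomially worse than the best single-sample schedule.

The results concern deterministic schedules, non-negative weights, a step size shared by all pairs, and the error at one pair. They do not assert an improvement of the worst-case sup-norm rate. For non-monotone step sizes, $\Gamma$ can exceed $\sqrt T$, and we do not know whether a larger saving is then possible.

## Appendix

We write $\|\cdot\|$ for the sup-norm, and vector inequalities are coordinatewise. **In the appendix, updates are numbered backward from the last one:**

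$$h_t=\eta_{T+1-t},\quad b_t=B_{T+1-t},\quad \lambda_t=b_t/h_t,\quad \Delta_t=Q_{T-t}-Q^*,\quad p_t=\alpha_{T-t}.$$

Thus update $t$ produces $\Delta_{t-1}$ from $\Delta_t$, and the output error is $\bar\Delta=\sum_{t=0}^{T-1}p_t\Delta_t$. A schedule is growing when $\lambda_1\ge\dots\ge\lambda_T$.

Let $\xi=\mathcal T_\omega(Q^*)-Q^*$, so that $\mathbb E\xi=0$ and $\|\xi\|\le H$. Let $\bar\xi_t$ be its mean over batch $t$. Define

$$w_{m,t}=h_t\prod_{m<u<t}(1-h_u)\quad(m<t),\qquad \theta=\sum_tp_t\prod_{u>t}(1-h_u/H).$$

Update $t$ is a $(1-h_t/H)$-contraction and multiplies constant shifts by exactly that factor. This gives the following fact.

**(F)** For fixed samples, changing $Q_0$ by a vector $z$ changes $\bar Q$ by at most $\theta\|z\|$. If $z$ is constant, the change is exactly $\theta z$.

### A. Proof of Theorem 1

Draw $J_0$ with law $p$. Independently, mark each $t\in\{1,\dots,T\}$ with probability $h_t$. Let $J_1<J_2<\cdots$ be the marks above $J_0$, with $J_j=\infty$ if there are fewer than $j$ of them. Put $\pi_j(t)=\mathbb P(J_j=t)$.

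Start from $Q_0=Q^*$. The error at the absorbing state stays zero. The errors of the two actions at state $H$ are $W_m^a=\sum_{t>m}w_{m,t}\bar\xi_t(H,a)$. Their variance is $v_m/4$, where $v_m=\sum_{t>m}w_{m,t}^2/b_t$. Unrolling the recursion along the corridor gives $\bar\Delta(x_0)=L+F$, where

$$L=\sum_{j=1}^{H}\gamma^{j-1}\sum_t\pi_j(t)\,\bar\xi_t(j-1),\qquad F=\gamma^H\sum_m\pi_H(m)\max(W_m^1,W_m^2).$$

The variables $L$ and $F$ are independent, and $\gamma^H\ge1/4$.

Any linear combination $Z$ of independent random signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$, by $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ and Hölder's inequality. Also, $\mathbb E\max(W_m^1,W_m^2)=\frac12\mathbb E|W_m^1-W_m^2|$. Therefore

$$(\mathbb E|L|)^2\asymp\frac1{H^2}\sum_{j=1}^H\sum_t\frac{\pi_j(t)^2}{b_t},\tag{A.1}$$

$$c\sum_m\pi_H(m)\sqrt{v_m}\le\mathbb EF\le\mathbb E|F|\le\Big(\sum_m\pi_H(m)v_m\Big)^{1/2}.\tag{A.2}$$

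**Claim 1.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $\mathcal R(\sigma;x_0)\le\varepsilon\le1/64$ and $\max_tb_t\le B$, and let $G=\{t:\lambda_t\ge c_1\varepsilon^{-2}\}$. Then*

$$\sum_{j=1}^H\sum_t\pi_j(t)^2\le CBH^2\varepsilon^2\qquad\text{and}\qquad\mathbb P(J_{H+1}\in G)\ge\tfrac12 .$$

*Proof.* We first show that

$$\mathbb E|L|\le\varepsilon,\qquad\mathbb EF\le2\varepsilon,\qquad\mathbb P(J_{H+1}=\infty)\le\tfrac14 .\tag{A.3}$$

The first bound holds because $L$ is symmetric and independent of $F$, so $\mathbb E|L|\le\mathbb E|L+F|$. The second holds because $\mathbb EL=0$.

For the third, compare $Q_0=0$ with the initial value that is $0$ at the absorbing state and $1$ elsewhere. The two action values at state $H$ shift by equal amounts. The outputs therefore differ by $\mathbb E[\gamma^K\mathbf 1\{K\le H\}]$, where $K$ is the number of marks above $J_0$. This difference is at least $\frac14\mathbb P(J_{H+1}=\infty)$ and at most $2\varepsilon$, which proves (A.3).

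The first assertion of the claim now follows from (A.1). For the second, fix $m$ and put $S_t=\prod_{m<u<t}(1-h_u)$, so that $w_{m,t}=h_tS_t=S_t-S_{t+1}$. Summing over $t$ with $S_t>0$, Hölder's inequality gives

$$\sum_tw_{m,t}\lambda_t^{-1/3}=\sum_t\Big(\frac{w_{m,t}^2}{b_t}\Big)^{1/3}\Big(\frac{S_t-S_{t+1}}{\sqrt{S_t}}\Big)^{2/3}\le v_m^{1/3}\Big(\int_0^1\frac{ds}{\sqrt s}\Big)^{2/3}.$$

Average over $m$ with weights $\pi_H(m)$. By Jensen's inequality, (A.2) and (A.3),

$$\sum_t\pi_{H+1}(t)\lambda_t^{-1/3}\le C\Big(\sum_m\pi_H(m)\sqrt{v_m}\Big)^{2/3}\le C\varepsilon^{2/3}.$$

Markov's inequality gives $\sum_{t\notin G}\pi_{H+1}(t)\le Cc_1^{1/3}$, which is at most $1/4$ for small $c_1$. Together with (A.3), this proves the claim. ∎

The next lemma says that $J_{H+1}$ can be concentrated only if the earlier marks are concentrated on few updates. All lemmas are proved in Appendix D.

**Lemma A.1.** *For all step sizes and weights,*

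$$\Theta:=\sum_t\frac{\pi_{H+1}(t)^2}{h_t}\le\frac C{\sqrt H}+\frac CH\sum_{j=1}^H\sum_t\pi_j(t)^2 .$$

**Lower bounds.** By Claim 1 and Lemma A.1, $\Theta\le C(H^{-1/2}+HB\varepsilon^2)$. Also $\Theta\le1$, because $\pi_{H+1}(t)\le h_t$. By the definition of $G$,

$$\sum_{t\in G}h_t\le N\varepsilon^2/c_1 .\tag{A.4}$$

The Cauchy–Schwarz inequality now gives

$$\frac14\le\Big(\sum_{t\in G}\pi_{H+1}(t)\Big)^2\le\Theta\sum_{t\in G}h_t\le\frac{\Theta N\varepsilon^2}{c_1}.$$

Hence $N\ge c\,\varepsilon^{-2}\max\{1,\min\{\sqrt H,1/(HB\varepsilon^2)\}\}$, which is the lower bound in (4.1).

For a growing schedule, $G$ is an initial segment of $\{1,\dots,T\}$. The event $J_{H+1}\in G$ then requires $H+1$ marks in $G$. Markov's inequality gives $\sum_{t\in G}h_t\ge(H+1)/2$, and (A.4) gives $N\ge cH/\varepsilon^2$.

**Claim 2.** *The upper bounds in Theorem 1 hold.*

*Proof.* Let $T_0=\lceil H\log(2H/\varepsilon)\rceil$ and $n=\lceil C_1\varepsilon^{-2}\rceil$, where $C_1$ is a large absolute constant. Since $H\le1/\varepsilon$, both $T_0$ and $H$ are at most $n$.

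In each schedule below, the step sizes executed before any iterate of positive weight sum to at least $T_0$. By (F), the initial value then contributes at most $\varepsilon/2$ to the risk. By (A.1) and (A.2), it suffices to verify

$$\frac1{H^2}\sum_{j=1}^H\sum_t\frac{\pi_j(t)^2}{b_t}\le\frac Cn,\qquad\sum_m\pi_H(m)v_m\le\frac Cn.\tag{A.5}$$

*Batches of size at most $B$.* Put $b=\min\{B,\lceil n/H\rceil\}$, $q=\lceil n/b\rceil$ and $r=\lceil n/(Hb)\rceil$. In order of execution, a *cycle* consists of $q$ updates with step sizes $1,\frac12,\dots,\frac1q$, followed by $H$ updates with step size $1$. All of these use batch size $b$.

Run $T_0$ updates with unit step and unit batch, then run $r$ cycles. Average the final iterates of the cycles. For $j\le H$, the law $\pi_j$ is uniform on $r$ points, and $v_{J_H}=1/(qb)$. The two quantities in (A.5) are thus $1/(Hrb)$ and $1/(qb)$, and both are at most $1/n$. The cost is

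$$T_0+r(q+H)b\le Crn\le C\varepsilon^{-2}\big(1+1/(HB\varepsilon^2)\big).$$

*Single samples.* In backward order, use blocks $l=1,\dots,T_0$. Block $l$ consists of

$$r_l=\Big\lceil\frac n{1+(l-H)^2/H}\Big\rceil$$

updates of step size $1/r_l$. Output the last iterate. The cost is at most $T_0+Cn\sqrt H$.

To bound sums over the marks, continue the blocks to all $l\ge1$. This can only increase the sums. Each $J_j$ is then bounded, since eventually $r_l=1$. With $u_t=\sum_{i\le t}h_i$, we have

$$h_t\le\frac Cn\Big(1+\frac{(u_t-H)^2}H\Big).$$

The number of marks up to $t$, minus $u_t$, is a martingale with predictable variation at most $u_t$. Optional stopping gives $\mathbb Eu_{J_j}=j$ and $\mathbb E(u_{J_j}-j)^2\le j$. Consequently, $\mathbb Eh_{J_j}\le CH/n$ for $j\le H$, and $\mathbb Eh_{J_{H+1}}\le C/n$. Since $\pi_j(t)\le h_t$ and $w_{m,t}\le h_t$,

$$\sum_t\pi_j(t)^2\le\mathbb Eh_{J_j},\qquad\sum_m\pi_H(m)v_m\le\mathbb Eh_{J_{H+1}}.$$

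This proves (A.5).

*A growing schedule.* Use unit steps, with $T_0$ batches of size $1$ followed by $H+1$ batches of size $n$, and output the last iterate. Then (A.5) holds, and the cost is at most $CHn$. ∎

### B. Proof of Theorem 2

Define $\Phi(z)=\mathcal T(Q^*+z)-Q^*$ and $\Phi_h(z)=(1-h)z+h\Phi(z)$. For $h\in[0,1]$, every coordinate of $\Phi_h$ is convex and non-decreasing. Moreover,

$$\Phi_h(0)=0,\qquad\Phi_h(z+y\mathbf 1)=\Phi_h(z)+(1-h/H)\,y\mathbf 1\quad(y\in\mathbb R).\tag{A.6}$$

The *frozen-noise recursion* of a schedule is

$$X_T=0,\qquad X_{t-1}=\Phi_{h_t}(X_t)+h_t\bar\xi_t,\qquad\bar X=\sum_tp_tX_t .$$

By induction, $\|X_t\|\le H^2$. By Jensen's inequality and induction, $\mathbb EX_t\ge0$. Put $\kappa=e^2(1+\log D)$. We use two lemmas.

**Lemma A.2.** *If $Q_0=Q^*$ and $\lambda_t\ge\lambda$ for all $t$, then $\mathbb E\|X_t\|\le H^2\sqrt{\kappa/\lambda}$ and $\mathbb E\|\Delta_t-X_t\|\le2H^3\kappa/\lambda$ for all $t$.*

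**Lemma A.3.** *Increasing the batch sizes, with $Q_0$, the step sizes and the weights fixed, does not increase $\mathbb E(\bar\Delta(x))_+$.*

Set

$$\lambda_*=\frac N{\tau+H},\qquad e_*=H^2\sqrt{\kappa/\lambda_*},\qquad\psi=\frac{H^3\kappa}{\lambda_*}=\frac{e_*^2}H .$$

If $\lambda_*<1$, then $\psi\ge H$, and a schedule with one update and one sample satisfies the theorem. We therefore assume $\lambda_*\ge1$. Note that $\ell\ge3$, $T\le N$ and $e^{-\ell}\le(2N)^{-3}$.

Let $\tilde\sigma$ be $\sigma$ with batch sizes $\tilde b_t=b_t+\lfloor\lambda_*h_t\rfloor$. Then

$$\lambda_*\le\tilde b_t/h_t\le\lambda_*+\lambda_t,\qquad\sum_t\tilde b_t\le2N.$$

**The step sizes of $\sigma'$.** Let $\tau_t=\sum_{i\le t}h_i$ and $s_t=(\sum_{i\le t}h_i^2)^{1/2}$, so that $h_t\le s_t\le\tau_t$. Define

$$I_t=\{u\ge0:|u-\tau_t|\le3\ell^2s_t\},\qquad\Lambda(u)=\lambda_*+\max\{\lambda_t:u\in I_t\},$$

where an empty maximum is zero. Note that $I_t\subset[0,4\ell^2\tau_t]$.

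Let $U=4\ell^2\tau+\ell H$ and $M=32\ell^2$. The endpoints of the $I_t$ cut $[0,U]$ into at most $2T+1$ intervals, and $\Lambda$ is constant inside each. Divide such an interval, of length $d$, into $\lceil M\Lambda d\rceil$ equal cells.

Let $0=u_0<\dots<u_{N'}=U$ be the cell endpoints. In backward order, the step sizes of $\sigma'$ are $\delta_j=u_j-u_{j-1}$. All of them are at most $1/\lambda_*$, and

$$\delta_j\le h_t/(M\tilde b_t)\quad\text{whenever the interior of cell }j\text{ meets }I_t.\tag{A.7}$$

**The cost of $\sigma'$.** We have $N'\le2T+1+M\int_0^U\Lambda$ and $\lambda_*U\le4\ell^2N$. For any schedule,

$$\int_0^U(\Lambda-\lambda_*)\le6\ell^2\sum_t\lambda_ts_t\le6\ell^2\,\Gamma N .$$

For a growing schedule, $\Lambda-\lambda_*\le\lambda_t$ on $(4\ell^2\tau_{t-1},4\ell^2\tau_t]$, because only intervals $I_{t'}$ with $t'\ge t$ reach this set. The integral is then at most $4\ell^2\sum_t\lambda_th_t=4\ell^2N$. This proves (ii).

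**The clock and the weights of $\sigma'$.** We define a Markov chain $0=n_0\le n_1\le\dots\le n_T$, independent of the samples. Suppose that $n_{t-1}=n$. Call stage $t$ *regular* if $|u_n-\tau_{t-1}|\le2\ell^2s_t$. If it is not regular, set $n_t=n$.

If it is regular, then $[u_n,u_n+(\ell+1)h_t]\subset I_t$. Hence (A.7) applies to every index in

$$\mathcal C_t=\{j>n:u_{j-1}<u_n+\ell h_t\}=:\{n+1,\dots,m\}.$$

For $j\in\mathcal C_t$, put

$$\nu_{t,j}=\frac{\delta_j}{h_t}\prod_{n<i<j}\Big(1-\frac{\delta_i}{h_t}\Big),\qquad\chi_t=1-\sum_{j\in\mathcal C_t}\nu_{t,j}=\prod_{j\in\mathcal C_t}\Big(1-\frac{\delta_j}{h_t}\Big)\le e^{-\ell}.$$

Draw $n_t=j$ with probability $\mu_{t,j}=\nu_{t,j}+\chi_t\mathbf 1\{j=m\}$.

The weights of $\sigma'$ are the deterministic numbers $p'_j=\sum_tp_t\,\mathbb P(n_t=j)$. We always have $u_{n_t}\le4\ell^2\tau=U-\ell H$. So the factor in (F) for $\sigma'$ satisfies $\theta'\le e^{-\ell}$.

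**Claim 3.** *Let $\mathcal E$ be the event that all stages are regular and every $j$ lies in at most $16\ell^2$ of the sets $\mathcal C_t$. Then $\mathbb P(\mathcal E^c)\le3Te^{-\ell}$.*

*Proof.* We use the Azuma–Hoeffding inequality [16]. If martingale differences lie conditionally in intervals of lengths $a_i$, their sum is at least $y$ with probability at most $\exp(-2y^2/\sum_ia_i^2)$.

The advance $d_t=u_{n_t}-u_{n_{t-1}}$ lies in $[0,(\ell+1)h_t]$. At a regular stage, its conditional mean is

$$\sum_{j\in\mathcal C_t}\delta_j\,\mathbb P(n_t\ge j\mid n_{t-1})=h_t(1-\chi_t).$$

Suppose that $t$ is the first irregular stage. The sum of the centered advances before $t$ then has absolute value at least $2\ell^2s_t-e^{-\ell}\tau_t\ge\ell^2s_t$, where we used $\tau_t\le\sqrt T s_t$. This has probability at most $2\exp(-2\ell^4/(\ell+1)^2)\le2e^{-\ell}$.

Next, group the stages into the classes $\{t:g/2<h_t\le g\}$ for $g=1,\frac12,\frac14,\dots$. At most $\ell$ classes are non-empty. Call stage $t$ a *success* if it is irregular or $d_t\ge h_t/2$. Since $\nu_{t,j}\le\delta_j/h_t$, each stage is a success with conditional probability at least $1/2$. Thus any $16\ell$ consecutive members of a class include at least $4\ell$ successes, except with probability $e^{-2\ell}$. There are at most $T$ such runs of members.

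Suppose that all stages are regular and no run fails. Every run in the class of $g$ then advances the clock by at least $\ell g$. So $\mathcal C_t$ and $\mathcal C_{t'}$ are disjoint whenever $t$ and $t'$ are at least $16\ell$ places apart in one class. Each $j$ therefore lies in at most $16\ell$ sets per class. A union bound finishes the proof. ∎

Let $\xi_1,\dots,\xi_{N'}$ be the noise vectors of $\sigma'$, and let $X'$ be its frozen-noise recursion. Let $Y$ denote the frozen-noise recursion of $\tilde\sigma$.

**Claim 4.** *For every pair $x$, we have $\mathbb E(\bar X'(x))_+\le\mathbb E(\bar Y(x))_++\theta e_*+H^2/N$.*

*Proof.* On $\mathcal E$, put $y_{t,j}=\tilde b_t\mu_{t,j}$, with $y_{t,j}=0$ for $j\notin\mathcal C_t$. By (A.7),

$$\sum_jy_{t,j}=\tilde b_t,\qquad\sum_ty_{t,j}\le\frac{16\ell^2}M+2Ne^{-\ell}\le1 .$$

Consider the polytope of non-negative matrices with these integer row sums and with column sums at most one. Its vertices are integral, because the incidence matrix of a bipartite graph is totally unimodular [17]. Write $y$ as a convex combination of vertices and draw one accordingly. This yields disjoint sets $A_1,\dots,A_T$, chosen independently of the samples, with

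$$|A_t|=\tilde b_t,\qquad\mathbb P(j\in A_t\mid n_0,\dots,n_T)=y_{t,j}.$$

On $\mathcal E$, let $\zeta_t=\tilde b_t^{-1}\sum_{j\in A_t}\xi_j$. On $\mathcal E^c$, let $\zeta_t$ be the mean of $\tilde b_t$ fresh noise vectors. Given the clock and the sets, the $\zeta_t$ are independent batch means of the correct sizes. We may therefore realize $Y$ as

$$Y_T=0,\qquad Y_{t-1}=\Phi_{h_t}(Y_t)+h_t\zeta_t.$$

Let $\mathcal G_t$ be generated by $\xi_1,\dots,\xi_{N'}$ and $n_0,\dots,n_t$. The single-sample recursion can be rewritten as

$$X'_{j-1}=\Big(1-\frac{\delta_j}{h_t}\Big)X'_j+\frac{\delta_j}{h_t}\big[\Phi_{h_t}(X'_j)+h_t\xi_j\big].$$

At a regular stage, iterating this identity over $\mathcal C_t$ gives

$$X'_{n_{t-1}}=\sum_{j\in\mathcal C_t}\nu_{t,j}\big[\Phi_{h_t}(X'_j)+h_t\xi_j\big]+\chi_tX'_m .$$

At such a stage we also have $\mathbb E[\zeta_t\mid\mathcal G_{t-1}]=\mathbb P(\mathcal E\mid\mathcal G_{t-1})\sum_j\mu_{t,j}\xi_j$. Each bracket above has norm at most $H^2$. It follows that

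$$X'_{n_{t-1}}=\mathbb E\big[\Phi_{h_t}(X'_{n_t})+h_t\zeta_t\mid\mathcal G_{t-1}\big]+r_t,\qquad\|r_t\|\le2H^2\big(e^{-\ell}+\mathbb P(\mathcal E^c\mid\mathcal G_{t-1})\big).\tag{A.8}$$

This also holds at an irregular stage, where $\mathbb P(\mathcal E^c\mid\mathcal G_{t-1})=1$. By Claim 3, $\mathbb E\|r_t\|\le8TH^2e^{-\ell}$.

Let $e_t=\|(X'_{n_t}-\mathbb E[Y_t\mid\mathcal G_t])_+\|$. Monotonicity, (A.6) and Jensen's inequality give

$$\Phi_{h_t}(X'_{n_t})\le\mathbb E[\Phi_{h_t}(Y_t)\mid\mathcal G_t]+(1-h_t/H)\,e_t\mathbf 1 .$$

Substituting into (A.8), we obtain

$$\mathbb Ee_{t-1}\le(1-h_t/H)\,\mathbb Ee_t+8TH^2e^{-\ell}.$$

The clock is independent of the samples, so Lemma A.2 gives $\mathbb Ee_T\le\mathbb E\|X'_{n_T}\|\le e_*$. Hence

$$\sum_tp_t\,\mathbb Ee_t\le\theta e_*+8T^2H^2e^{-\ell}\le\theta e_*+H^2/N.$$

Finally, the definition of $p'$ gives

$$\bar X'=\mathbb E\Big[\sum_tp_tX'_{n_t}\,\Big|\,\mathcal G_0\Big]\le\mathbb E\Big[\bar Y+\sum_tp_te_t\mathbf 1\,\Big|\,\mathcal G_0\Big].$$

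Taking positive parts and expectations proves the claim. ∎

**Completion of the proof.** Write $\mathcal R=\mathcal R(\sigma;x)$. Lemma A.2 applied to $\tilde\sigma$, together with Lemma A.3, gives $\mathbb E(\bar Y(x))_+\le\mathcal R+2\psi$. Applying (F) to the initial values $0$ and $H\mathbf 1$ gives $\theta H\le2\mathcal R$.

If $\mathcal R\le e_*$, then $\theta e_*\le2\psi$. Since $\mathbb E\bar X'\ge0$ and $H^2/N\le\psi$, Claim 4 yields

$$\mathbb E|\bar X'(x)|\le2\,\mathbb E(\bar X'(x))_+\le2\mathcal R+10\psi .$$

If $\mathcal R>e_*$, the same bound on $\mathbb E|\bar X'(x)|$ follows directly from Lemma A.2. Applying Lemma A.2 and (F) to $\sigma'$, we conclude that

$$\mathcal R(\sigma';x)\le\mathbb E|\bar X'(x)|+2\psi+He^{-\ell}\le2\mathcal R+13\psi .$$

This is (4.2). ∎

### C. Proofs of Corollary 1 and Remark 1

*Proof of Corollary 1.* Take $\mathcal M_H$ with $H$ large and $\varepsilon=H^{-5}$. Let $T_0$ and $n$ be as in Claim 2. Use unit step sizes and output the last iterate. In order of execution, take $T_0$ batches of size $1$, one batch of size $n$, and $H$ batches of size $\lceil n/H\rceil$.

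Both quantities in (A.5) are at most $1/n$, so the risk is at most $\varepsilon$. Here $N\asymp\varepsilon^{-2}$ and $T\asymp H\log H$. The remainder in (4.2) is $O(\varepsilon^2H^4\log^2H)$, which is at most $\varepsilon$ for large $H$. A single-sample schedule satisfying (4.2) therefore has risk at most $3\varepsilon$. By Theorem 1, its cost is at least $c\sqrt H\,N$, and $\sqrt H\asymp\sqrt{T/\log T}$. ∎

*Proof of Remark 1.* Rescaling one reward by $1-\varepsilon/2$ changes every iterate by at most $\varepsilon/2$ on every sample path. It leaves $Q^*(x_0)$ unchanged. This proves the first statement.

Now let $Q_0=0$. In all three MDPs, the output is the sum of a common constant, the variable $L$, and an independent term from state $H$. Put $f=\frac12\gamma^H\,\mathbb P(J_{H+1}<\infty)$. The means of the last term are $f+\mathbb EF$, $f$ and $0$, respectively. The corresponding contributions to $Q^*(x_0)$ are $\gamma^H/2$, $\gamma^H/2$ and $0$.

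Accuracy $\varepsilon$ in all three MDPs thus forces $\mathbb E|L|\le\varepsilon$, $\mathbb EF\le2\varepsilon$ and $\mathbb P(J_{H+1}=\infty)\le16\varepsilon$. These imply (A.3), which is the only consequence of accuracy used in the lower bounds. ∎

### D. Proofs of the Lemmas

#### 1) Proof of Lemma A.1

Let $q_j(t)=\pi_{j+1}(t)/h_t$. This is the probability that $J_0<t$ and exactly $j$ marks lie in $(J_0,t)$. Call an index $i$ *large* if $h_i\ge1/2$, and *small* otherwise. Put $r=\lceil H/4\rceil$.

We first show that an interval with fewer than $r$ large indices contains exactly $H$ marks with probability at most $C_0/\sqrt H$. Let $\mu$ be the sum of $h_i$ over its small indices.

- If $\mu<H/2$, the number of marked small indices must exceed its mean by at least $H/4$. Its variance is at most $H/2$, so Chebyshev's inequality bounds the probability by $8/H$.
- If $\mu\ge H/2$, the number of marks has variance $V\ge H/4$. Its characteristic function at $\varphi$ has modulus at most $e^{-V(1-\cos\varphi)}$. Fourier inversion bounds every point probability by $C/\sqrt V$.

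Put $z_t=(q_H(t)-C_0/\sqrt H)_+$. If fewer than $r$ large indices lie below $t$, then $z_t=0$. Otherwise, let $i$ be any of the $r$ large indices below $t$ that are closest to $t$. Let $g_l(i,t)$ be the probability of exactly $l$ marks in $[i,t)$.

The event $i\le J_0<t$ contributes at most $C_0/\sqrt H$ to $q_H(t)$. The event $J_0<i$ contributes $\sum_{j=0}^Hq_j(i)g_{H-j}(i,t)$. Since $\sum_lg_l(i,t)\le1$, Jensen's inequality gives

$$z_t^2\le\sum_{j=0}^Hq_j(i)^2g_{H-j}(i,t).$$

Average this over the $r$ choices of $i$, multiply by $h_t$, and sum over $t$. We have $\sum_{t>i}h_tg_l(i,t)\le1$, because the summand is the probability that $t$ is the $(l+1)$-th mark at or above $i$. Also, $q_j(i)\le2\pi_{j+1}(i)$ for large $i$. Therefore

$$\sum_th_tz_t^2\le\frac4r\sum_{j=1}^{H+1}\sum_i\pi_j(i)^2\le\frac{16}H\Big(1+\sum_{j=1}^H\sum_i\pi_j(i)^2\Big).$$

Finally, $q_H(t)^2\le q_H(t)(C_0/\sqrt H+z_t)$ implies $q_H(t)^2\le2C_0q_H(t)/\sqrt H+z_t^2$. Since $\Theta=\sum_th_tq_H(t)^2$ and $\sum_th_tq_H(t)\le1$, the lemma follows. ∎

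#### 2) Proof of Lemma A.2

Write $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$. For martingale differences $d_i$ in $\mathbb R^D$ and $q\ge2$, the 2-smoothness of $\ell_q$ gives $\mathbb E\|\sum_id_i\|_q^2\le(q-1)\sum_i\mathbb E\|d_i\|_q^2$ [18]. Taking $q=2+\log D$ yields

$$\Big|\sum_id_i\Big|_2^2\le\kappa\sum_i|d_i|_2^2.$$

Consider two recursions with $Z_T=Z'_T=0$ and

$$Z_{t-1}=\Phi_{h_t}(Z_t)+h_t(z_t+\bar\epsilon_t),\qquad Z'_{t-1}=\Phi_{h_t}(Z'_t)+h_tz_t .$$

Here $\bar\epsilon_t$ is the mean of $b_t$ vectors. Assume that all these vectors, in order of execution, are martingale differences with $|\cdot|_2\le K$.

Let $W_m=\sum_{t>m}w_{m,t}\bar\epsilon_t$. Since $w_{m,t}/b_t\le1/\lambda$ and $\sum_tw_{m,t}\le1$, we have $|W_m|_2\le K\sqrt{\kappa/\lambda}$. The difference $E_t=Z_t-Z'_t-W_t$ satisfies

$$E_{t-1}=(1-h_t)E_t+h_t\big(\Phi(Z_t)-\Phi(Z'_t)\big).$$

Thus $\|E_{t-1}\|\le(1-h_t/H)\|E_t\|+\gamma h_t\|W_t\|$. By induction, $|E_t|_2\le\gamma HK\sqrt{\kappa/\lambda}$. Since $1+\gamma H=H$,

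$$|Z_t-Z'_t|_2\le HK\sqrt{\kappa/\lambda}.\tag{A.9}$$

The noise vectors of $\Delta$ are $(\mathcal T_\omega-\mathcal T)(Q^*+\Delta_t)$. They have norm at most $H$ and differ from the corresponding $\xi$ by at most $2\|\Delta_t\|$. Applying (A.9) with $z_t=0$ and $K=H$ bounds both $|X_t|_2$ and $|\Delta_t|_2$ by $H^2\sqrt{\kappa/\lambda}$. Applying it again with $z_t=\bar\xi_t$ and $K=2H^2\sqrt{\kappa/\lambda}$ gives the second assertion. ∎

#### 3) Proof of Lemma A.3

Let $\mathcal F$ be generated by the samples of the run with larger batches, and let $\tilde\Delta_t$ be its errors. Realize the run with smaller batches by choosing a uniformly random subset of each batch, independently across updates.

We show by induction that $\tilde\Delta_t\le\mathbb E[\Delta_t\mid\mathcal F]$, starting from equality at $t=T$. Given $\mathcal F$, the subset at update $t$ is independent of $\Delta_t$. Averaging the update map over that subset gives the update map of the full batch. This map is coordinatewise convex and non-decreasing, so Jensen's inequality gives the induction step.

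Averaging with the weights $p_t$ and applying Jensen's inequality to the positive part completes the proof. ∎
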